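# Compact Semidefinite Representations of the Envelopes of Linear Fractional Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tawarmalani and Sahinidis showed that the convex and concave envelopes of $x/y$ over a rectangle are semidefinite representable. We study a ratio of affine functions of $n$ variables over a box on which the denominator is positive. The exact conic formulations known to us for this problem are, in general, of size exponential in $n$. We give one of size $O(n^3)$, for arbitrary real coefficients, when the numerator and denominator share no variable. With shared variables, we give one whose size is polynomial in $n$ and in the smaller of two parameters: a count of subset sums of the denominator coefficients, and a condition number. Over the unit cube, the size is therefore polynomial if the denominator coefficients are polynomially bounded integers, and with high probability if all coefficients are uniformly random. A bound polynomial in $n$ alone for every ratio remains open.

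**Key words:** Convex Envelopes, Fractional Programs, Semidefinite Relaxations, Extended Formulations, Disjunctive Programming

## 1. Introduction

This paper constructs exact semidefinite formulations for the convex and concave envelopes of

$$f(u)=\frac{a_0+a^Tu}{b_0+b^Tu}$$

over a box in $\mathbb R^n$ on which the denominator is positive. We first treat ratios whose numerator and denominator involve different variables, and then remove this restriction.

Such ratios occur in process design, choice models and performance measurement (see [7]). A single ratio can be minimized by linear programming [5]. Relaxing a ratio inside a larger model is harder: over a general polytope, minimizing a ratio plus a linear function is already $\mathcal{NP}$-hard [15]. Global optimization methods usually introduce one variable for the numerator and one for the denominator, and then relax $x/y$. Building on Zamora and Grossmann [21], Tawarmalani and Sahinidis [20] derived both envelopes of $x/y$ over a rectangle and expressed them as a semidefinite program. They also treated $(ax+by)/(cx+dy)$.

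Later work covers bivariate functions over polygons [13] and gives piecewise formulas for several multivariate classes [10, 11, 19]. The results of Dey, Santana and Wang [6] and Santana and Dey [18] imply that the convex hull of the graph of $f$ is second-order cone representable for every $n$, with exponentially many variables. He, Liu and Tawarmalani [7] relate fractional hulls to polynomial ones and derive hierarchies of relaxations. To our knowledge, no exact formulation of polynomial size has been published even for $(a_0+a^Tx)/(b_0+b^Ty)$ with vectors $x$ and $y$.

In Section 3, we obtain such a formulation, of size $O(n^3)$, for arbitrary real coefficients (Theorem 3.1). We then show that the hull of the graph of any ratio has a formulation of size $O\big((n\min\{N,\kappa\})^4\big)$ (Theorem 3.6). Here $N$ is at most the number of distinct subset sums of the denominator coefficients, after the box is scaled to the unit cube. The condition number $\kappa$ measures the spread of these coefficients and the separation of the quotients $a_i/b_i$. The functions $x/y$ and $(ax+by)/(cx+dy)$ of [20] have $n=2$ and $N\le2$. Section 4 treats a class of sums of ratios.

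## 2. Overview of Convexification Tools

We write $\operatorname{gr}f$ for the graph of $f$, $\operatorname{vex}f$ for its convex envelope, and $s_+=\max\{s,0\}$. For a continuous function on a polytope, $\operatorname{conv}\operatorname{gr}f$ is the region between the two envelopes. The *literals* of a variable $v$ are $v$ and $1-v$. An affine function that is nonnegative on a unit cube is a nonnegative combination of $1$ and the literals.

A *semidefinite representation* expresses a set as an affine image of the solution set of a block-diagonal linear matrix inequality. Its *size* is the number of variables plus the total number of entries in the blocks. Linear inequalities are blocks of order one.

LEMMA 2.1 ([1, 2]). *If nonempty compact convex sets have semidefinite representations of sizes $s_1,\dots,s_p$, then the convex hull of their union has one of size $O(s_1+\dots+s_p)$.*

The representation homogenizes each system with a convex multiplier. A system whose multiplier is zero contributes a recession direction of a bounded set, which is zero.

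The next lemma is the dual form of the exactness of the standard linearization for submodular quadratics [16]. Its proof is threshold rounding [14].

LEMMA 2.2. *Let $P$ be a polynomial of degree at most two whose degree-two coefficients are nonpositive. If $P\ge0$ on $\{0,1\}^d$, then $P$ is a nonnegative combination of products of at most two literals.*

*Proof.* Let $\ell$ be a linear functional that is nonnegative on these products. Then $0\le\ell(v_i)\le\ell(1)$ and $\ell(v_iv_k)\le\min\{\ell(v_i),\ell(v_k)\}$. With $v_i(s)=\mathbf 1[s<\ell(v_i)]$, we get $\ell(P)\ge\int_0^{\ell(1)}P(v(s))\,ds\ge0$. The claim follows from Farkas' lemma. ∎

The last lemma is a variant of Blackwell's comparison theorem for dichotomies [3]. The matrix in its proof is the zonotope containment certificate used in [17].

LEMMA 2.3. *Let $\alpha_0,\dots,\alpha_n$ and $\beta_1,\dots,\beta_r$ be affine functions on a nondegenerate compact interval $I$, with $\alpha_0+\sum_{i\ge1}(\alpha_i)_+\le\sum_e(\beta_e)_+$ on $I$. Then there are affine maps $\xi_e:[0,1]^n\to[0,1]$ such that*

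$$\alpha_0(\theta)+\sum_{i\ge1}x_i\alpha_i(\theta)\le\sum_e\xi_e(x)\beta_e(\theta)\qquad(x\in[0,1]^n,\ \theta\in I).$$

*Proof.* Identify an affine function with the pair of its values at the endpoints of $I$. Put $p(x)=\alpha_0+\sum x_i\alpha_i\in\mathbb R^2$. By the hypothesis and separation, $p(x)\in\sum_e[0,\beta_e]-\mathbb R^2_+$. Append $(-M,0)$ and $(0,-M)$ to the list of the $\beta_e$, with $M$ so large that $p(x)\in\sum_e[0,\beta_e]$ for all $x\in[0,1]^n$. It suffices to achieve $p(x)=\sum_e\xi_e(x)\beta_e$ for the longer list, because the two new functions are nonpositive on $I$.

Let $d_e=\beta_e/2$, let $p_i=\alpha_i/2$ for $i\ge1$, and let $p_0=p(\tfrac12,\dots,\tfrac12)-\sum_ed_e$. The symmetric convex set $\sum_e[-d_e,d_e]$ contains $p_0+\sum_{i\ge1}[-p_i,p_i]$, so it contains $\sum_{i\ge0}[-p_i,p_i]$. Hence

$$\sum_{i\ge0}|g^Tp_i|\le\sum_e|g^Td_e|\qquad(g\in\mathbb R^2).\tag{1}$$

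We claim that some matrix $\Gamma$ satisfies $p_i=\sum_e\Gamma_{ei}d_e$ for all $i\ge0$ and $\sum_i|\Gamma_{ei}|\le1$ for all $e$. Otherwise, separation gives $f_0,\dots,f_n\in\mathbb R^2$ with

$$\sum_if_i^Tp_i>\sum_e\|d_e\|,\qquad\text{where }\|v\|=\max_i|f_i^Tv|.$$

The centrally symmetric polygon $\operatorname{conv}\{\pm f_i\}$ is a sum of segments $[-g_k,g_k]$, so $\|v\|=\sum_k|g_k^Tv|$. Then (1) gives $\sum_if_i^Tp_i\le\sum_i\|p_i\|\le\sum_e\|d_e\|$, a contradiction. The required maps are $\xi_e(x)=\frac12\big(1+\Gamma_{e0}+\sum_{i\ge1}\Gamma_{ei}(2x_i-1)\big)$. ∎

## 3. Fractional Programs

Section 3.1 states a relaxation for ratios without shared variables, and Section 3.2 proves that it is exact. Section 3.3 compares it with known results. Sections 3.4 and 3.5 reduce a general ratio to this case.

### 3.1. SEMIDEFINITE RELAXATION OF $x/(b_0+b^Ty)$

Let $x\in[0,1]^n$ and $y\in[0,1]^m$, with $m\ge1$. Let $t=t(y)=b_0+\sum_jb_jy_j$ with $b_0,\dots,b_m>0$. Any positive, nonconstant denominator over a box takes this form after scaling and complementing its variables. We convexify all ratios with denominator $t$ and numerator affine in $x$ at once, by considering

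$$S=\{(x,\ y,\ 1/t,\ x/t):x\in[0,1]^n,\ y\in[0,1]^m\}.$$

Let $\Phi$ consist of $1$ and the literals of $x$, and let $\Lambda$ consist of the literals of $y$. Let $v$ be the column vector $(1,x,t,tx)$ of $2n+2$ polynomials. The unknown is a linear functional $\ell$ on polynomials in $(x,y)$, subject to

$$\text{(R)}\qquad\begin{aligned}
&\ell(\lambda\,vv^T)\succeq0&&(\lambda\in\Lambda),\\
&\ell(t\phi\phi'\lambda)\ge0,\quad\ell(t\lambda\lambda')\ge0&&(\phi,\phi'\in\Phi,\ \lambda,\lambda'\in\Lambda),\\
&\ell(t^2)=1,
\end{aligned}$$

where $\ell$ acts on matrices entrywise. A solution is mapped to the point

$$\big(\ell(t^2x),\ \ell(t^2y),\ \ell(t),\ \ell(tx)\big).\tag{2}$$

As variables we take the values of $\ell$ on a basis of the span of the polynomials that occur. The size is then $O(m(n+1)^2+m^2)$.

For each point $(x,y)$ of the cube, the functional $\ell(P)=P(x,y)/t(y)^2$ solves (R), and (2) is the corresponding point of $S$. Thus the image of (R) contains $\operatorname{conv}S$. Rescaling by the denominator follows [5, 7], and the blocks are localizing matrices as in [9, 12]. What we have to show is that this short list of constraints suffices.

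### 3.2. EXACTNESS OF THE RELAXATION

Let $\mathcal P$ be the convex cone generated by the products $\phi\phi'\lambda$ and $\lambda\lambda'$. It contains $FF'G$ and $GG'$ whenever $F,F'$ are affine in $x$, $G,G'$ are affine in $y$, and all four are nonnegative on the cube. Let $\mathcal C$ be the convex cone generated by $t\mathcal P$ and the polynomials $\lambda\,(w^Tv)^2$, $w\in\mathbb R^{2n+2}$. Every solution $\ell$ of (R) is nonnegative on $\mathcal C$.

Take an affine function that is nonnegative on $S$, and let $q(x,y)$ be its value at $(x,y,1/t,x/t)$. Its value at (2) is $\ell(t^2q)$. Since $\operatorname{conv}S$ is compact, it suffices to prove $\ell(t^2q)\ge0$.

*Step 1: a univariate inequality.* Let $c_j$ be the coefficient of $y_j$ in the affine function. Number the variables so that $c_1/b_1\le\dots\le c_m/b_m$, and suppose that $c_j\le0$ exactly for $j\le k$. For $0\le j\le m$, define

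$$\tau_j=\sum_{l=0}^jb_l,\qquad U_j=\sum_{l>j}b_ly_l,\qquad V_j=\sum_{l=1}^jb_l(1-y_l).$$

Then $t=\tau_j+U_j-V_j$, and $U_j$, $V_j$ and $t-U_j$ are nonnegative on the cube. Put $C(y)=\sum_{j\le k}|c_j|(1-y_j)$. We can write

$$tq=tC+\sum_{j=k}^{m-1}d_j\,tU_j-\alpha_0(t)-\sum_ix_i\alpha_i(t),\tag{3}$$

where the $\alpha_i$ are affine, $d_k=c_{k+1}/b_{k+1}$, and $d_j=c_{j+1}/b_{j+1}-c_j/b_j$ for $j>k$. All $d_j$ are nonnegative. Sums involving $d_j$ run over $k\le j<m$.

For $\theta\in I=[\tau_0,\tau_m]$, let $y(\theta)$ be the point with $t=\theta$ obtained by raising $y_1,y_2,\dots$ from $0$ to $1$ in this order. It minimizes $C$ subject to $t=\theta$, and $U_j(y(\theta))=(\theta-\tau_j)_+$. Put $\psi(\theta)=C(y(\theta))$ and $H=\alpha_0+\sum_{i\ge1}(\alpha_i)_+$. Since $q\ge0$,

$$H(\theta)\le\theta\psi(\theta)+\sum_jd_j\,\theta(\theta-\tau_j)_+.$$

The first term on the right vanishes for $\theta\ge\tau_k$, and the second vanishes for $\theta\le\tau_k$. In particular, $H(\tau_k)\le0$.

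Let $g=H_+$ on $[\tau_0,\tau_k]$ and $g=0$ on $[\tau_k,\tau_m]$. This function is piecewise linear, convex and nonincreasing. It is therefore a finite sum $\sum_e\omega_e(\theta_e-\theta)_+$ with $\omega_e>0$. Moreover,

$$g(\theta)\le\theta\psi(\theta),\qquad H(\theta)\le g(\theta)+\sum_jd_j\big[\tau_j(\theta-\tau_j)_++(\theta-\tau_j)_+^2\big].\tag{4}$$

*Step 2: splitting the inequality.* Choose a positive integer $K$ and let $h=(\tau_m-\tau_0)/K$. For $s\le Kh$,

$$s_+^2\le\frac{h^2}4+\sum_{e=1}^K\big(2hs-(2e-1)h^2\big)_+,$$

because the sum equals $s^2-\min_{0\le e\le K}(s-eh)^2$. Put $\varepsilon_h=\frac{h^2}4\sum_jd_j$. By (4), Lemma 2.3 applies to $\alpha_0-\varepsilon_h,\alpha_1,\dots,\alpha_n$ and the three families

$$\omega_e(\theta_e-\theta),\qquad d_j\tau_j(\theta-\tau_j),\qquad d_j\big(2h(\theta-\tau_j)-(2e-1)h^2\big).$$

Call the resulting affine maps $\zeta_e(x)$, $\xi_j(x)$ and $\xi_{je}(x)$, respectively. Let $Q(x,\theta)\ge0$ be the slack in the conclusion of the lemma. Then (3) becomes

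$$tq+\varepsilon_h=Q(x,t)+P+\sum_jd_jP_j,\tag{5}$$

where

$$\begin{aligned}
P&=tC-\sum_e\omega_e\zeta_e(\theta_e-t),\\
P_j&=tU_j-\tau_j\xi_j(t-\tau_j)-\sum_{e=1}^K\xi_{je}\big(2h(t-\tau_j)-(2e-1)h^2\big).
\end{aligned}$$

*Step 3: the terms $Q$ and $P$.* Since $Q$ is affine in $x$ and in $\theta$ separately,

$$Q(x,t)=\frac{(\tau_m-t)\,Q(x,\tau_0)+(t-\tau_0)\,Q(x,\tau_m)}{\tau_m-\tau_0}\in\mathcal P.$$

Regard $P$ as a polynomial in $y$ and in independent variables $1-\zeta_e$. Its degree-two coefficients are nonpositive. On the unit cube it is at least $t\psi(t)-g(t)$, which is nonnegative by (4). Applying Lemma 2.2 and then substituting $\zeta_e=\zeta_e(x)$ shows that $P\in\mathcal P$.

*Step 4: the terms $P_j$.* Write $U,V,\tau,\xi$ for $U_j,V_j,\tau_j,\xi_j$, and put $L=h\sum_e\xi_{je}$. Then

$$P_j=B+h^2\Big[\sum_e\xi_{je}(1-\xi_{je})+2\sum_{e<e'}(1-\xi_{je})\xi_{je'}\Big],\qquad B=tU-(\tau\xi+2L)(t-\tau)+L^2.$$

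The bracket lies in $\mathcal P$. With $M=L+\tau\xi$ and $t=\tau+U-V$, we have the polynomial identity

$$\begin{aligned}
tB={}&U(t-M)^2+(t-U)(\xi t-M)^2+V(\xi t)^2\\
&+t\big[2(1-\xi)LV+\tau\xi(1-\xi)(U+V)\big].
\end{aligned}\tag{6}$$

To check it, note that the first two terms on the right add up to $t$ times

$$tU-2UM+(\tau-V)(\xi^2t-2\xi M)+M^2.$$

Subtracting this expression from $B$ leaves $2(1-\xi)LV+\tau\xi(1-\xi)(U+V)+\xi^2tV$.

The three squared polynomials in (6) lie in the span of the entries of $v$. Their multipliers are nonnegative affine functions of $y$. The last bracket in (6) lies in $\mathcal P$. Hence $tP_j\in\mathcal C$.

Multiplying (5) by $t$ now gives $t^2q+\varepsilon_ht\in\mathcal C$, so $\ell(t^2q)\ge-\varepsilon_h\ell(t)$. The system (R) does not depend on $K$. Letting $K\to\infty$ yields $\ell(t^2q)\ge0$, which proves the following result.

THEOREM 3.1. *The image of* (R) *under* (2) *is $\operatorname{conv}S$. In particular, for arbitrary real coefficients, the convex hull of the graph of $(a_0+a^Tx)/(b_0+b^Ty)$ over a box in $\mathbb R^n\times\mathbb R^m$ on which the denominator is positive has a semidefinite representation of size $O((n+m)^3)$.*

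The second assertion follows by taking a linear image. The numerator is allowed to change sign.

### 3.3. RELATION TO EARLIER WORKS

Theorem 3.1 gives a strictly tighter relaxation than aggregating the numerator and denominator and then applying the envelope of [20].

EXAMPLE 3.2. Let $f=x/t$ with $t=1+y_1+y_2$ on $[0,1]^3$, and consider the point $(\frac12,\frac14,\frac34)$. The convex envelope of $x/t$ over $[0,1]\times[1,3]$ has value $1/6$ at $(\frac12,2)$. However, any distribution on the cube with the given mean satisfies $\mathbb E[xt]\le\frac12+\frac14+\frac12$. By the Cauchy–Schwarz inequality,

$$\mathbb E[x/t]\ge(\mathbb E x)^2/\mathbb E[xt]\ge1/5.$$

Equal weights on $(1,\frac12,1)$ and $(0,0,\frac12)$ attain this bound, so $\operatorname{vex}f=1/5$ at this point.

EXAMPLE 3.3. Let $f=(x_1+\dots+x_n)/(1+y_1+\dots+y_n)$ on the unit cube. At the vertex $x=y=(1,0,\dots,0)$, the convex envelope equals $1/2$. The aggregated envelope equals $1/(n+1)$. The ratio between the two bounds is thus unbounded.

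Section 4 of [20] handles a vector $y$ and a scalar $x$ when the function is convex in $y$. For a vector $x$, it suggests convexifying one coordinate at a time, which doubles the formulation at each step. The face-by-face construction of [18] is also exponential. The formulas of [10, 11, 19] describe envelopes piece by piece, and do not supply a compact conic system for $\operatorname{conv}S$.

The polynomials $tq$ in (3) are quadratics over a box. Khajavirad [9] gives polynomial-size semidefinite hulls for such quadratics under restrictions on the treewidth and on the neighbors of variables with positive square terms. In (3), all the $y_j$ may have positive square terms and interact with every other variable. The quadratics (3) also need not be submodular, as those studied in [4] are.

### 3.4. RELAXING THE DISJOINTNESS REQUIREMENT

We next show that a variable may appear in both parts of a ratio if its effect on the denominator is small enough. By an *order polytope* we mean a nonempty subset $O$ of a unit cube defined by constraints of the forms $z_k\ge z_l$, $z_k=0$ and $z_k=1$. For $\bar z\in O$ and $0<s<1$, the threshold vector with entries $\mathbf 1[s<\bar z_k]$ lies in $O$. Consequently, $O$ is the convex hull of its binary points.

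LEMMA 3.4. *Let $O$ be an order polytope, and let*

$$A(z)=A_0+\sum_kA_kz_k,\qquad t(z',y)=t_0+\sum_kE_kz'_k+\sum_jb_jy_j,$$

*with $t_0>0$ and $b_j>0$. Suppose that, for some $\varepsilon>0$,*

$$0\le E_k\le\varepsilon A_k\ \text{ for all }k,\qquad 2\varepsilon A(z)<t_0\ \text{ on }O.$$

*Define $G(z,z',y)=A(z)/t(z',y)$ on the whole unit cube, and $F(z,y)=G(z,z,y)$ on $O\times[0,1]^m$. Then $\operatorname{vex}F(z,y)=\operatorname{vex}G(z,z,y)$ on $O\times[0,1]^m$.*

*Proof.* The inequality $\ge$ is clear. For the converse, discard the coordinates $z'_k$ with $E_k=0$, on which $G$ does not depend, and fix $(\bar z,\bar y)$. The number $\operatorname{vex}G(\bar z,\bar z,\bar y)$ is the minimum of

$$\int_0^1G(z(s),z'(s),y(s))\,ds\tag{7}$$

over step functions with values in the cube and means $\bar z,\bar z,\bar y$. Rearrange a minimizer so that $t$ is nonincreasing in $s$. Since $A_k\ge0$, replacing $z_k(s)$ by $\mathbf 1[s<\bar z_k]$ does not increase (7). Now $z(s)\in O$, and $z(s)$ is nonincreasing.

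Fix this $z(s)$ and a finite partition into intervals on which all the functions are constant. The optimal pairs $(z',y)$ that are constant on these intervals form a compact set. Choose one that maximizes $\Psi=\sum_kE_k\int z_kz'_k$. It suffices to show that $z'_k=z_k$ for every remaining $k$.

Suppose this fails for some $k$. Since the means agree, there are an interval $X$ and a later interval $\tilde X$ of the partition such that

$$z_k=1,\ z'_k<1\ \text{ on }X,\qquad z_k=0,\ z'_k>0\ \text{ on }\tilde X.$$

Let $A,t$ and $\tilde A,\tilde t$ be the values on these intervals. We have $A>\tilde A$, because $A_k>0$. We also have $t\ge\tilde t$, since otherwise exchanging $(z',y)$ between equally long subintervals of $X$ and $\tilde X$ would decrease (7).

Let $w$ be one of the $y_j$, or a variable $z'_l$ for which $z_l$ takes the same value on both intervals. Suppose that $w$ is larger on $X$ than on $\tilde X$. We can then move some mass of $w$ from $X$ to $\tilde X$, and some mass of $z'_k$ in the opposite direction, keeping $t$ and all means unchanged. This increases $\Psi$, which is impossible. Therefore

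$$0\le t-\tilde t\le\sum_lE_l\big(z_l|_X-z_l|_{\tilde X}\big)\le\varepsilon(A-\tilde A).$$

As $(A',t')$ moves along the segment from $(\tilde A,\tilde t)$ to $(A,t)$, the derivative of $A'/t'^2$ is

$$\frac{(A-\tilde A)\,t'-2A'(t-\tilde t)}{t'^3}.$$

It is positive, since $2\varepsilon A'_+<t_0\le t'$. Hence $A/t^2>\tilde A/\tilde t^2$. Moving a small mass of $z'_k$ from $\tilde X$ to $X$ then decreases (7), a contradiction. ∎

### 3.5. ENVELOPES OF $(a_0+a^Tu)/(b_0+b^Tu)$

Let $f$ be a ratio of affine functions with positive denominator over a box. After scaling and complementing variables, the box is $[0,1]^n$, $b_0>0$, $b\ge0$, and $a_i\ge0$ whenever $b_i=0$. We assume that $f$ is not affine.

Let $D=\{i\ge1:b_i>0\}$, and put $r_i=a_i/b_i$ for $i\in D$. A *class* is a maximal subset of $D$ on which $r_i$ is constant. Our first parameter is

$$N=\max_{J\text{ a class}}\ \Big|\Big\{\sum_{i\in X}b_i:X\subseteq D\setminus J\Big\}\Big|.\tag{8}$$

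For the second parameter, let $T=b_0+\sum_{i\in D}b_i$ and $\mu=\min_{i\in D\cup\{0\}}b_i$. Let $\Delta$ be the length of the shortest interval containing the range of $f$ and all the $r_i$. Let $\delta$ be the least value of $|r_i-r_j|$ over distinct $i,j\in D$. Set

$$\kappa=\Big(\frac T\mu\Big)^2\frac\Delta\delta,\tag{9}$$

with $\kappa=\infty$ if $\delta=0$ or $|D|=1$. Throughout this subsection, $\varepsilon=b_0/(3T\Delta)$.

Consider a class $J$ with common value $\rho$. Number the elements of $D\setminus J$ as $1,\dots,p$ so that $r_1\le\dots\le r_p$. Given weights $w_1,\dots,w_p>0$, put $\pi_l=b_l/w_l$ and

$$E_l=\pi_l-\pi_{l-1},\qquad A_l=(r_l-\rho)\pi_l-(r_{l-1}-\rho)\pi_{l-1}\qquad(2\le l\le p).$$

We call the weights *admissible* for $J$ if $0\le E_l\le\varepsilon A_l$ for all $2\le l\le p$.

PROPOSITION 3.5. *If every class has admissible weights with at most $\nu$ distinct subset sums, then the epigraph of $\operatorname{vex}f$ has a semidefinite representation of size $O((n\nu)^4)$.*

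*Proof.* The function $f$ is affine on each slice of the cube on which $b^Tu$ is constant. A vertex of such a slice has at most one nonbinary coordinate, and its index belongs to $D$. Thus $\operatorname{conv}\operatorname{gr}f$ is generated by the points of the graph whose coordinates $u_i$ are binary outside a single class.

Fix a class $J$ and its weights. Let $0=\sigma_0<\sigma_1<\cdots$ be their subset sums, and let $W$ be one of these sums. Consider the sequences $R_1,\dots,R_{p+1}$ of subset sums that satisfy

$$R_1=W,\qquad R_{p+1}=0,\qquad0\le R_l-R_{l+1}\le w_l.\tag{10}$$

Each such sequence defines a point of $[0,1]^p$ by $u_l=(R_l-R_{l+1})/w_l$. Every binary point with $\sum_lw_lu_l=W$ arises in this way.

We encode (10) by the variables $z_{lk}=\mathbf 1[R_l\ge\sigma_k]$, as is standard for monotone two-variable inequalities [8]. Then $R_l=\sum_{k\ge1}(\sigma_k-\sigma_{k-1})z_{lk}$. The sequences (10) correspond exactly to the binary solutions of

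$$\begin{gathered}
z_{l0}=1,\qquad z_{1k}=\mathbf 1[\sigma_k\le W],\qquad z_{p+1,k}=0\quad(k\ge1),\\
z_{lk}\ge z_{l,k+1},\qquad z_{lk}\ge z_{l+1,k},\qquad z_{l+1,k'}\ge z_{lk},
\end{gathered}$$

where $k'$ is the least index with $\sigma_{k'}\ge\sigma_k-w_l$. Append the variables $u_i$, $i\notin D$, as further coordinates of $z$. We obtain an order polytope $O$ with $O(n\nu)$ coordinates and constraints. Since $O$ is the convex hull of its binary points, the formulas above map $O\times[0,1]^J$ affinely into $[0,1]^n$.

On $O\times[0,1]^J$, summation by parts gives

$$f-\rho=\frac{a_0-\rho b_0+(r_1-\rho)\pi_1W+\sum_{i\notin D}a_iu_i+\sum_{l=2}^pA_lR_l}{b_0+\pi_1W+\sum_{l=2}^pE_lR_l+\sum_{j\in J}b_ju_j},\tag{11}$$

where the terms containing $W$ are absent if $p=0$. The numerator equals $(b_0+b^Tu)(f-\rho)$, so it is at most $T\Delta$. Also, $2\varepsilon T\Delta<b_0$. Together with admissibility, this verifies the hypotheses of Lemma 3.4 for (11), with $y=u_J$.

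Let $G$ be the function in that lemma. Theorem 3.1 represents $\operatorname{conv}\operatorname{gr}G$ with size $O((n\nu)^3)$. Impose $z'=z\in O$, map $(z,y)$ to $u$, and add $\rho$ to the last coordinate. Call the resulting compact convex set $K_{J,W}$. It contains the graph of $f$ over the image of $O\times[0,1]^J$. By Lemma 3.4, it lies in the epigraph of $\operatorname{vex}f$.

By the first paragraph, the convex hull of the union of all the $K_{J,W}$ contains $\operatorname{gr}f$. Adding the upward vertical ray to this hull therefore gives exactly the epigraph of $\operatorname{vex}f$. There are at most $n\nu$ pairs $(J,W)$, so Lemma 2.1 gives the stated size. ∎

It remains to choose the weights. The choice $w_l=b_l$ is always admissible, because it gives $E_l=0$ and $A_l=r_l-r_{l-1}\ge0$. We may therefore take $\nu=N$.

When $\kappa$ is finite, we can instead use small integer weights, even if the $b_l$ are irrational. Put $\eta=\varepsilon\delta/2$. Each class is now a singleton, so $p\delta\le\Delta$ and

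$$\eta\le\frac\delta{6\Delta}\le\frac1{6p}.$$

Starting from $\pi_0=\eta\mu/4$, define successively

$$w_l=\lfloor b_l/\pi_{l-1}\rfloor,\qquad\pi_l=b_l/w_l.$$

We claim that $\pi_{l-1}\le\pi_l\le(1+\eta)\pi_{l-1}$. If this holds for the earlier indices, then $\pi_{l-1}\le(1+\eta)^p\pi_0<2\pi_0$. Hence $b_l/\pi_{l-1}\ge2/\eta$ and $w_l\ge1/\eta$. The claim follows from $1\le\pi_l/\pi_{l-1}\le1+1/w_l$.

Thus $0\le E_l\le\eta\pi_{l-1}$ for $l\ge2$, and

$$A_l=(r_l-r_{l-1})\pi_{l-1}+(r_l-\rho)E_l\ge(\delta-\Delta\eta)\pi_{l-1}\ge\tfrac12\delta\pi_{l-1}.$$

It follows that $E_l\le\varepsilon A_l$, so the weights are admissible. They are integers whose sum is at most

$$\frac T{\pi_0}=\frac{24\,T^2\Delta}{\mu b_0\delta}\le24\kappa.$$

We may therefore take $\nu\le24\kappa+1$. The rounding only selects the disjunction. It does not change $f$, and the representation remains exact.

The same argument applies to $-f$, which has the same $N$ and $\kappa$. Intersecting the epigraph of the convex envelope with the hypograph of the concave envelope gives our main result.

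THEOREM 3.6. *Let $f$ be a nonaffine ratio of affine functions over a box in $\mathbb R^n$ on which the denominator is positive, and define $N$ and $\kappa$ by* (8) *and* (9). *Then $\operatorname{conv}\operatorname{gr}f$ has a semidefinite representation of size $O\big((n\min\{N,\kappa\})^4\big)$.*

COROLLARY 3.7. *Over $[0,1]^n$, with a positive denominator, the size is polynomial in $n$ in each of the following cases:*

1. *$b_1,\dots,b_n$ are integers of polynomially bounded magnitude, and the numerator is arbitrary;*
2. *$b_1,\dots,b_n$ take a bounded number of distinct values, and the numerator is arbitrary;*
3. *with probability $1-O(1/n)$, when $a_0,\dots,a_n\in[-1,1]$ and $b_0,\dots,b_n\in[0,1]$ are drawn independently and uniformly.*

*Proof.* In the first case, $N\le1+\sum_{i\ge1}|b_i|$. In the second, $N\le(n+1)^k$ if there are $k$ distinct values.

In the third case, $\mu\ge n^{-2}$ with probability $1-O(1/n)$. Given $b$, the $r_i$ are independent with densities at most $1/2$. A union bound then shows that $\delta\ge n^{-3}$ with probability $1-O(1/n)$. The function $f$ is a weighted average of $a_0/b_0,\dots,a_n/b_n$, so $\Delta\le2/\mu$. Since $T\le n+1$, we obtain $\kappa=O(n^{11})$. ∎

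## 4. Generalizations

Section 4.3 of [20] treats sums of functions that share one scalar variable. For ratios, a whole vector may be shared under a sign condition. The argument is the familiar one that envelopes add when they are attained by a common threshold rounding (cf. [14, 19]).

Let $f_k=A_k(x)/t_k(y^k)$ for $k=1,\dots,K$, where $x,y^1,\dots,y^K$ are disjoint groups of variables ranging over unit cubes. Suppose that each $t_k$ is affine and positive, and that each $A_k$ is affine and nondecreasing in $x$. The rearrangement at the start of the proof of Lemma 3.4 shows that $\operatorname{vex}f_k(\bar x,\bar y^k)$ is attained by step functions with $x_i(s)=\mathbf 1[s<\bar x_i]$. This $x(s)$ does not depend on $k$, so the $K$ minimizers combine into a single step function. Hence $\operatorname{vex}\sum_kf_k\le\sum_k\operatorname{vex}f_k$. The reverse inequality always holds, and Theorem 3.1 yields the following.

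THEOREM 4.1. *Under these assumptions, $\operatorname{vex}\sum_kf_k=\sum_k\operatorname{vex}f_k$. The epigraph of this function has a semidefinite representation of size polynomial in $K$ and in the number of variables.*

An example is $\sum_{i,k}a_{ik}x_i/y_k$ with all $a_{ik}\ge0$, over any box on which $y>0$.

## 5. Conclusions

The semidefinite description of the envelopes of $x/y$ extends, with cubic size, to ratios of affine functions in disjoint sets of variables over a box. It extends to all ratios with positive denominator, with size polynomial in $n$ and $\min\{N,\kappa\}$. Our formulations use blocks whose order grows with the dimension, unlike the $2\times2$ blocks of [20], and we have not tested them computationally. Both $N$ and $\kappa$ can be exponentially large, for instance when the denominator coefficients grow geometrically and the quotients $a_i/b_i$ are distinct. We do not know whether a representation of size polynomial in $n$ always exists.
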